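# AN ASYNCHRONOUS LEVEL BUNDLE METHOD WITH THE OPTIMAL DIMENSION-FREE RATE ON EVERY UNKNOWN SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set, of a sum of nonsmooth convex functions whose oracles answer in an arbitrary order and with arbitrary delays. Iutzeler, Malick and de Oliveira proved that asynchronous level bundle methods converge in this setting. Assuming a known bound on the subgradients of each oracle, we give a level bundle method whose certified gap is, on every schedule of answers and at every iteration, at most an absolute constant times the best dimension-free worst-case error. The method is deterministic and is told nothing about the schedule, whereas its competitors may be randomized and know the whole schedule in advance. The guarantee counts oracle answers; each iteration solves a convex-concave master problem. We also show that no method has such a guarantee without the subgradient bounds.

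## 1. Introduction: setting, earlier results and contributions

**1.1. Sums of nonsmooth convex functions.** The problem under study is

$$f_\star:=\min_{x\in X}f(x),\qquad f:=f^1+\dots+f^m, \tag{1}$$

where each $f^i:\mathbb R^n\to\mathbb R$ is convex and $X$ is a nonempty compact convex set of Euclidean diameter at most $D$. Called at $x\in X$, oracle $i$ returns

$$f^i(x)\quad\text{and}\quad g\in\partial f^i(x)\ \text{ with }\ \|g\|\le L_i. \tag{2}$$

The bound holds whenever $f^i$ is $L_i$-Lipschitz near $X$. Unless stated otherwise, $D$ and the $L_i>0$ are known. Such problems arise from Lagrangian and Benders decompositions, where the oracles solve subproblems of unequal and unpredictable difficulty.

**1.2. Schedules.** A master collects one answer per iteration. The $k$-th answer comes from oracle $i_k$, and concerns a point chosen when the master held $a_k\in\{0,\dots,k-1\}$ answers. We call $\sigma=(i_k,a_k)_{k=1}^K$ the *schedule*, and $I_k:=\{a_k+1,\dots,k\}$ the *window* of answer $k$.

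In the *standard protocol* of [7], an oracle receives a new point each time it answers. Then $a_k$ is the previous iteration involving oracle $i_k$, or $0$ if there is none. We allow any $a_k$, so several machines may share an oracle and answers may arrive out of order. An oracle may also stop answering.

**1.3. Asynchronous bundle methods and complexity.** Level bundle methods originate in [11, 9], and asynchronous bundle methods for structured problems appear in [6, 8]. The closest work to ours is that of Iutzeler, Malick and de Oliveira [7]. They prove that the gap tends to zero if all oracles answer in finite time, using either known Lipschitz bounds (their Theorem 1) or occasional coordination at a common point (their Theorem 2). They give no rate. Fischer [5] later proved convergence of an asynchronous proximal bundle method that learns the constants it needs. Cederberg, Wu, Boyd and Johansson [2] obtain delay-dependent rates for a bundle method with smooth $f^i$.

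Optimal rates are known for particular communication patterns. When a method may organize local computations between communication rounds, the part of the error due to $R$ rounds is of order $1/R$ rather than $1/\sqrt R$ [1, 10, 14]. Woodworth et al. [20] allow any dependency graph, but their lower bounds involve only its depth and size, and they note that these can be loose. The results of [17, 16] cover heterogeneous and time-varying speeds in stochastic optimization. Their methods for sums average gradients at a common point, so with exact oracles they advance at the pace of the slowest machine.

These results suggest that good stepsizes depend strongly on the schedule, which an asynchronous method discovers only as it runs. We ask how much this ignorance costs.

**1.4. Contributions and outline.** It costs at most an absolute constant. We define a number $\rho(\sigma)$, depending only on $\sigma$ and the $L_i$, and prove the following.

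- Algorithm 1 is given neither the schedule nor the horizon. Under (2), after any number $K$ of answers, it holds a point $\bar x_K$ and a gap $\Delta_K$ with
$$f(\bar x_K)-f_\star\le\Delta_K\le 2^{13}D\,\rho(\sigma).$$
It never coordinates the oracles (Theorem 1).
- On a ball of large enough dimension, every method has worst-case expected error at least $D\rho(\sigma)/6$, even if it is randomized and designed for $\sigma$ (Theorem 2).
- A method that is not given the $L_i$ can be forced to lose a factor of order $\sqrt K$, already for $m=2$, in dimension proportional to $K$ (Theorem 3).

This replaces the convergence statement of [7, Theorem 1] by a rate that is optimal on each schedule, with no loss in $m$ and no logarithm. To our knowledge, no published method for (1) has this property. The result concerns oracle complexity: our master problem is harder than a quadratic program and is assumed to be solved exactly, all cuts are kept, and the constants are not optimized.

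Section 2 introduces the models and $\rho$. Section 3 presents and analyzes the method, and Section 4 proves the lower bounds. Section 5 treats inexact oracles and unknown constants. Section 6 evaluates the rate on examples.

## 2. Models, level sets and the rate of a schedule

This section sets up the objects used by the algorithm and by its analysis. We write $t^+=\max\{t,0\}$. We use the minimax theorem [15] in the following form: if $U$ is compact convex, $W$ is convex, and $\Phi$ is continuous and convex-concave on $U\times W$, then $\min_U\sup_W\Phi=\sup_W\min_U\Phi$.

**2.1. Lower and upper models.** Let $x_0\in X$, and let $x_k$ be the iterate computed after answer $k$. In our method, answer $k$ is a value and a subgradient $g_k$ of $f^{i_k}$ at $y_k:=x_{a_k}$. Put $J_k^i:=\{j\le k: i_j=i\}$.

The master subtracts from every value reported by oracle $i$ the first value that this oracle reported. This shifts $f$ by a constant and lets us assume $|f^i|\le L_iD$ on $X$. (For an oracle that never answers, think of subtracting $f^i(x_0)$.)

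The lower model is the disaggregated cutting-plane model of [7], with a floor:

$$\check f^i_k(x):=\max\Big\{-L_iD,\ \max_{j\in J^i_k}\big[f^i(y_j)+\langle g_j,x-y_j\rangle\big]\Big\}.$$

The upper model follows van Ackooij and Frangioni [18]. Let $\mathcal A^i_k$ be the set of affine functions $h=q+\langle p,\cdot\rangle$ such that

$$\|p\|\le L_i,\qquad h\le L_iD\ \text{ on }X,\qquad h(y_j)\le f^i(y_j)\ \text{ for }j\in J^i_k,$$

and let $\hat f^i_k(x):=\max\{h(x):h\in\mathcal A^i_k\}$. Define

$$f_k^{\rm low}:=\min_X\sum_i\check f^i_k,\qquad f_k^{\rm up}:=\min_X\sum_i\hat f^i_k,\qquad \Delta_k:=f_k^{\rm up}-f_k^{\rm low},$$

and let $\bar x_k$ attain $f_k^{\rm up}$.

We place the level on the gap rather than on the objective. For $\varepsilon>0$, the level set $Z_k(\varepsilon)$ consists of all $\omega=(x,(r_i,p_i,q_i)_{i=1}^m)$ such that, with $h_i=q_i+\langle p_i,\cdot\rangle$,

$$x\in X,\qquad r_i\ge\check f^i_k(x),\qquad h_i\in\mathcal A^i_k,\qquad \sum_ih_i\ \ge\ \varepsilon+\sum_ir_i\ \text{ on }X. \tag{3}$$

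The part of the gap that $\omega$ attributes to oracle $i$ is $w_i(\omega):=h_i(x)-r_i$.

**Lemma 1** (Models and level sets). *The gap $\Delta_k$ is non-increasing, and $f(\bar x_k)-f_\star\le\Delta_k$. The sets $Z_k(\varepsilon)$ are compact, convex, non-increasing in $k$, and nonempty when $\Delta_k\ge\varepsilon$. On $Z_k(\varepsilon)$,*

$$\sum_iw_i\ge\varepsilon,\qquad w_i\le2L_iD,\qquad w_{i_k}\le 2L_{i_k}\|x-x_{a_k}\|. \tag{4}$$

*Proof.* The lower models increase with $k$ and the sets $\mathcal A_k^i$ decrease, which gives both monotonicity claims. The linearization (2) at any $x\in X$ belongs to $\mathcal A^i_k$. Hence $\check f^i_k\le f^i\le\hat f^i_k$ on $X$, and $f(\bar x_k)-f_\star\le\Delta_k$.

The constraints (3) are closed and convex. They bound $x$ and $p_i$, bound $r_i$ from below, and bound $q_i$ from above. The last constraint supplies the opposite bounds.

For $\|p\|\le L_i$, the largest $q$ allowed in $\mathcal A_k^i$ is a continuous concave function of $p$. The minimax theorem therefore gives $h_i\in\mathcal A^i_k$ with $\sum_ih_i\ge f_k^{\rm up}$ on $X$. If $\Delta_k\ge\varepsilon$, these satisfy (3) together with a point $x$ attaining $f_k^{\rm low}$ and $r_i=\check f^i_k(x)$.

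The first two inequalities in (4) follow directly from (3). For $i=i_k$, we have $h_i(x)\le f^i(y_k)+\langle p_i,x-y_k\rangle$ and $r_i\ge f^i(y_k)+\langle g_k,x-y_k\rangle$. Subtracting gives the third. □

**2.2. The rate of a schedule.** Let $\mathcal P$ be the set of probability vectors on $\{1,\dots,K\}$, and write $u(I)=\sum_{k\in I}u_k$. For $u\in\mathcal P$, put $\zeta_0=0$ and

$$\zeta_k:=(\sqrt{u_1},\dots,\sqrt{u_k},0,\dots,0)\in\mathbb R^K,\qquad \delta^i_k(u):=\begin{cases}u(I_k)^{1/2}&\text{if }i_k=i,\\ 1&\text{otherwise.}\end{cases}$$

For $\mu\in\mathcal P$ and $\lambda=(\lambda^1,\dots,\lambda^m)\in\mathcal P^m$, let

$$\Gamma(\mu,\lambda;u):=\sum_{i=1}^mL_i\Big(\sum_k\lambda^i_k\delta^i_k(u)+\Big\|\sum_k(\mu_k-\lambda^i_k)\zeta_k\Big\|\Big).$$

One may view $(\zeta_k)$ as a path of iterates with orthogonal steps, and its $\mu$-average as the output. Oracle $i$ vouches for its own average, with weights $\lambda^i$. It pays for the staleness of its answers and for the distance between the two averages.

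With $d^i_l:=\sum_{k\le l}(\mu_k-\lambda^i_k)$, we have

$$\Big\|\sum_k(\mu_k-\lambda^i_k)\zeta_k\Big\|^2=\sum_{l=1}^Ku_l\,(d^i_{l-1})^2. \tag{5}$$

So $\Gamma$ is continuous, convex in $(\mu,\lambda)$ and concave in $u$. The *rate of the schedule* is

$$\rho(\sigma):=\min_{\mu,\lambda}\max_u\Gamma=\max_u\min_{\mu,\lambda}\Gamma. \tag{6}$$

It is non-decreasing and positively homogeneous in $(L_1,\dots,L_m)$.

**Lemma 2** (Elementary bounds). *We have $\rho(\sigma)\ge\sum_iL_i/\sqrt K$. If $\{1,\dots,K\}$ contains $R$ disjoint intervals, each containing a whole window of every oracle, then $\rho(\sigma)\le2\sum_iL_i/\sqrt R$.*

*Proof.* The uniform $u$ gives the first bound. For the second, given $u$, one of the intervals has mass at most $1/R$. Concentrate $\mu$ at its last index, and $\lambda^i$ at an answer of oracle $i$ whose window it contains. □

## 3. Asynchronous level bundle method by gap sharing

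This section presents the method and proves our main result. The change of variable $x=Dx'$ multiplies each $L_i$ by $D$, so we describe and analyze the method for $D=1$.

The method maintains weights $\xi=(\theta_i,b_i)_{i=1}^m$, with $\theta_i\ge0$ and $b_i>0$. They define

$$s_i(\xi):=\frac{\theta_i^2}{b_i},\quad G_i(\xi):=\frac{\theta_i^3}{3b_i},\quad H_i(\xi):=L_i^2b_i-G_i(\xi),\quad B(\xi):=\sum_iL_i^2b_i.$$

We call $s_i$ the *share* of oracle $i$. Given previous weights $\xi'$, the admissible weights are

$$\Xi(\xi'):=\Big\{\xi:\ \theta_i\ge0,\ b_i\ge b_i',\ H_i(\xi)\ge H_i(\xi')\ \text{for all }i,\quad \sum_is_i(\xi)\le\frac\varepsilon2\Big\}.$$

Given a stability center $\hat x\in X$, the master problem is

$$\min_{\omega\in Z_k(\varepsilon)}\ \max_{\xi\in\Xi(\xi')}V(\omega,\xi), \tag{7}$$

where

$$V(\omega,\xi):=\frac\varepsilon2\|x-\hat x\|^2+\sum_i\Big[\theta_iw_i(\omega)+b_i\Big(\frac{\|p_i\|^2}2-L_i^2\Big)-G_i(\xi)\Big].$$

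---

**Algorithm 1** Asynchronous level bundle method by gap sharing

Choose $x_0\in X$ and ${\rm tol}\ge0$. Set $\varepsilon=+\infty$ and send $x_0$ to the machines. For $k=1,2,\dots$:

▷ *Step 1: update the models.* Receive answer $k$, and update $\check f^{i_k}_k$ and $\mathcal A^{i_k}_k$.

▷ *Step 2: test the gap.* Compute $\bar x_k$ and $\Delta_k$. If $\Delta_k\le{\rm tol}$, return $\bar x_k$.

- If $\Delta_k<\varepsilon$, the iteration is *critical*. Set $\varepsilon=\Delta_k/2$, $\hat x=\bar x_k$, and $\xi'=\big(0,\varepsilon/(mL_i^2)\big)_{i=1}^m$.
- Otherwise, set $\xi'=\xi_{k-1}$.

▷ *Step 3: solve the master problem.* Find a saddle point $(\omega_k,\xi_k)$ of (7). Let $x_k$ be the $x$-component of $\omega_k$.

▷ *Step 4: dispatch.* Send $x_k$ to every machine waiting for a point.

---

We will see that the shares always sum to $\varepsilon/2$. When an oracle answers, its share must be small unless the iterate has moved since the query. Raising a share again forces $b_i$ to grow. As long as $\varepsilon$ is unchanged, both the movement and this growth have bounded budgets.

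The control of movement by nested level sets is classical [11, 9], and delayed information is handled in a primal-dual space in [3]. The growth of $b_i$ is in the spirit of adaptive stepsizes [4]. Charging for changes of state is inspired by rate-independent evolutions [12].

**3.1. The master problem.** We first check that Step 3 is well defined, and then describe its solution.

**Lemma 3** (Existence). *For $\xi\in\Xi(\xi')$, the function $V(\cdot,\xi)-\frac\varepsilon4\|x\|^2$ is convex. On $Z_k(\varepsilon)\times\Xi(\xi')$,*

$$V(\omega,\xi)\le\frac\varepsilon2+\sqrt{2\varepsilon B(\xi)}-\frac{B(\xi)}2, \tag{8}$$

*and $V$ has a saddle point.*

*Proof.* Convexity follows from $\sum_is_i\le\varepsilon/2$ and the identity

$$\theta_i\langle p_i,x\rangle+\frac{b_i}2\|p_i\|^2=\frac{b_i}2\Big\|p_i+\frac{\theta_i}{b_i}x\Big\|^2-\frac{s_i}2\|x\|^2.$$

By (4) and Cauchy-Schwarz, $\sum_i\theta_iw_i\le2\sum_i\sqrt{s_i}\,L_i\sqrt{b_i}\le\sqrt{2\varepsilon B}$. With $\|p_i\|\le L_i$, this gives (8).

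The functions $\theta^2/b$ and $\theta^3/b$ are convex on $\{\theta\ge0,\ b>0\}$. Hence $V$ is concave in $\xi$, and $\Xi(\xi')$ is a closed convex set containing $\xi'$. Step 2 ensures $\Delta_k\ge\varepsilon$, so $Z_k(\varepsilon)$ is nonempty. The sublevel sets of $B$ in $\Xi(\xi')$ are compact, so by (8) the function $\min_\omega V(\omega,\cdot)$ attains its maximum. The minimax theorem then yields a saddle point. □

**Lemma 4** (Shares). *Write $\xi_k=(\theta,b)$, $s_i=s_i(\xi_k)$ and $w_i=w_i(\omega_k)$. If $\tilde\theta\ge0$ satisfies $\sum_i\tilde\theta_i^2/b_i\le\varepsilon/2$, then*

$$\sum_i(\tilde\theta_i-\theta_i)w_i\le\sum_i(\gamma_i+\gamma_i^+),\qquad\text{where }\ \gamma_i:=\frac{\tilde\theta_i^3-\theta_i^3}{3b_i}. \tag{9}$$

*Consequently $s_i\le w_i^+$ for all $i$, and $\sum_is_i=\varepsilon/2$.*

*Proof.* Let $\tilde b_i=b_i+\gamma_i^+/L_i^2$ and $\tilde\xi=(\tilde\theta,\tilde b)$. Then $G_i(\tilde\xi)\le G_i(\xi_k)+\gamma_i$, so $H_i(\tilde\xi)\ge H_i(\xi_k)$ and $\tilde\xi\in\Xi(\xi')$. Therefore

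$$0\ge V(\omega_k,\tilde\xi)-V(\omega_k,\xi_k)\ge\sum_i\big[(\tilde\theta_i-\theta_i)w_i-\gamma_i^+-\gamma_i\big],$$

which is (9).

Now change a single $\theta_i$ by a small amount $t$, so that $\gamma_i=s_it+o(t)$. If $\theta_i>0$, taking $t<0$ gives $w_i\ge s_i$. If $\theta_i=0$, then $s_i=0$. Finally, if $\sum_is_i<\varepsilon/2$, we could take $t>0$ and obtain $w_i\le2s_i$ for every $i$. This would give $\sum_iw_i<\varepsilon$, contradicting (4). □

**3.2. Complexity analysis.** Suppose that iterations $1,\dots,K$ have been completed. Cut them into *phases*, each starting at a critical iteration and ending just before the next one, or at $K$. Write $s_{i,k}=s_i(\xi_k)$. For a nonnegative sequence $(s_k)$ on an interval $P=\{k_0,\dots,k_1\}$, define

$$T(s):=s_{k_0}^{3/2}+\sum_{k=k_0+1}^{k_1}\big(s_k^{3/2}-s_{k-1}^{3/2}\big)^+.$$

The next lemma states the two budgets.

**Lemma 5** (Within a phase). *Let $P$ be a phase with parameter $\varepsilon$, and let $T_i:=T((s_{i,k})_{k\in P})$. Then:*

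(i) *$\sum_i(T_i/L_i)^2\le504\,\varepsilon$;*

(ii) *there is $u\in\mathcal P$ such that $s_{i,k}\le22L_i\delta^i_k(u)$ for all $i$ and all $k\in P$.*

*Proof.* Let $P=\{k_0,\dots,k_1\}$. In this proof, $\xi_{k_0-1}$ denotes the weights $\xi'$ set at iteration $k_0$. Put $M_k=V(\omega_k,\xi_k)$, and write $B_k,G_{i,k},H_{i,k}$ for the values at $\xi_k$.

We have $M_{k_0}\ge V(\omega_{k_0},\xi_{k_0-1})\ge-\varepsilon$. For $k>k_0$, the level sets being nested, $M_k\ge V(\omega_k,\xi_{k-1})\ge M_{k-1}$. Insert $\sqrt{2\varepsilon B}\le\varepsilon+B/2$ and $\sqrt{2\varepsilon B}\le2\varepsilon+B/4$ in (8), and use the monotonicity of $H_i$. For $k\in P$, this gives

$$-\varepsilon\le M_k\le\tfrac32\varepsilon,\qquad \varepsilon\le\sum_iH_{i,k}\le B_k\le14\varepsilon. \tag{10}$$

*Part (i).* We have $s_i^{3/2}=3G_i/\sqrt{b_i}$, and both $b_i$ and $H_i$ are non-decreasing. So, for $k\in P$,

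$$s_{i,k}^{3/2}-s_{i,k-1}^{3/2}\le\frac{3(G_{i,k}-G_{i,k-1})}{\sqrt{b_{i,k}}}\le\frac{3L_i^2(b_{i,k}-b_{i,k-1})}{\sqrt{b_{i,k}}}\le6L_i^2\big(\sqrt{b_{i,k}}-\sqrt{b_{i,k-1}}\big).$$

The right-hand side is nonnegative and telescopes. Thus $T_i\le6L_i^2\sqrt{b_{i,k_1}}$, and $\sum_i(T_i/L_i)^2\le36B_{k_1}\le504\varepsilon$.

*Part (ii).* Let $j<k$ lie in $P$. The point $\omega_j$ minimizes $V(\cdot,\xi_j)$ on $Z_j(\varepsilon)$, which contains $\omega_k$. By Lemma 3,

$$M_j+\frac\varepsilon4\|x_k-x_j\|^2\le V(\omega_k,\xi_j).$$

Apply (9) at iteration $k$ with $\tilde\theta_i=\theta_{i,j}$. This is allowed because $b_{i,k}\ge b_{i,j}$, and for the same reason $\gamma_i\le G_{i,j}-G_{i,k}$. We obtain

$$\begin{aligned}V(\omega_k,\xi_j)-M_k&\le\sum_i\big[(\theta_{i,j}-\theta_{i,k})w_i(\omega_k)-(G_{i,j}-G_{i,k})\big]+B_k-B_j\\&\le\sum_i(G_{i,j}-G_{i,k})^++B_k-B_j\\&\le\sum_i(H_{i,k}-H_{i,j})+B_k-B_j.\end{aligned}$$

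With $N_k:=M_k+B_k+\sum_iH_{i,k}$, it follows that

$$\|x_k-x_j\|^2\le\frac4\varepsilon(N_k-N_j). \tag{11}$$

Set $\tilde u_{k_0}=1$, $\tilde u_k=4(N_k-N_{k-1})/\varepsilon$ for $k_0<k\le k_1$, and $\tilde u_k=0$ elsewhere. By (10), $\varepsilon\le N_k\le29.5\varepsilon$, so this nonnegative vector has mass at most $115$. Choose $u\in\mathcal P$ with $121u\ge\tilde u$.

For $k\in P$, we have $\|x_k-x_{a_k}\|^2\le\tilde u(I_k)$. Indeed, this is (11) if $a_k\ge k_0$; otherwise $k_0\in I_k$, and it follows from $D=1$. Hence $\|x_k-x_{a_k}\|\le11\,u(I_k)^{1/2}$. Lemma 4 and (4) now give (ii). □

The optimal weights in (6) are unknown to the algorithm. The following lemma lets us use them in hindsight.

**Lemma 6** (Change of weights). *Let $\mu,\lambda\in\mathcal P$, $d_l=\sum_{k\le l}(\mu_k-\lambda_k)$, and $Q=\frac12\sum_k\mu_k(d_{k-1}^2+d_k^2)$. Every nonnegative sequence $s$ on an interval $P\subset\{1,\dots,K\}$ satisfies*

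$$\sum_{k\in P}\mu_ks_k\le2\sum_{k\in P}\lambda_ks_k+5\big(T(s)^2Q\big)^{1/3}.$$

*Proof.* For an interval $E$ of indices, let $Q(E)$ be the part of $Q$ with $k\in E$. We claim that

$$\mu(E)\le\lambda(E)+(12\,Q(E))^{1/3}. \tag{12}$$

Assume $c:=\mu(E)-\lambda(E)>0$. For $k\in E$ and $t\in[0,1]$, the numbers $\sum_{j<k}\mu_j+t\mu_k$ sweep an interval $I$ of length $\mu(E)$. The corresponding numbers for $\lambda$ lie in an interval $J$ of length $\lambda(E)$. The difference between the two numbers is $(1-t)d_{k-1}+td_k$. By convexity of the square,

$$Q(E)\ge\sum_{k\in E}\mu_k\int_0^1\big((1-t)d_{k-1}+td_k\big)^2dt\ge\int_I{\rm dist}(a,J)^2\,da.$$

The points of $I$ at distance more than $r$ from $J$ have measure at least $c-2r$. So the last integral is at least $\int_0^{c/2}2r(c-2r)\,dr=c^3/12$, which proves (12).

Now cut $P$, from left to right, into maximal intervals $E$ on which $S_E:=\max_Es\le2\min_Es$. Extend $s$ by zero on both sides of $P$, so that $s^{3/2}$ has total variation $2T(s)$. On $E$ together with the next index, $s^{3/2}$ varies by at least $(1-2^{-3/2})S_E^{3/2}$. This follows from maximality or, for the last interval, from the final zero. These variations involve disjoint steps, so $\sum_ES_E^{3/2}\le3.2\,T(s)$. By (12) and Hölder's inequality,

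$$\sum_{k\in P}\mu_ks_k\le\sum_ES_E\,\mu(E)\le2\sum_{k\in P}\lambda_ks_k+\big(3.2\,T(s)\big)^{2/3}(12Q)^{1/3}.$$

We conclude with $12\cdot3.2^2<5^3$. □

**Theorem 1** (Rate on every schedule). *Let $X$ be compact convex with diameter at most $D$, and assume (2). Let $K$ be any iteration reached by Algorithm 1, and let $\sigma$ be the schedule of the first $K$ answers. Then*

$$f(\bar x_K)-f_\star\le\Delta_K\le2^{13}D\,\rho(\sigma).$$

*In particular, suppose that $\sup\{a_k:i_k=i\}=\infty$ for every $i$ unless the algorithm stops. Then it stops or $\Delta_k\to0$, and it always stops if ${\rm tol}>0$.*

*Proof.* The first inequality is in Lemma 1. For the second, we may assume $D=1$, $\Delta_K>0$ and ${\rm tol}=0$, so that iteration $K$ is completed. Write $\rho=\rho(\sigma)$, and let $(\mu,\lambda)$ attain the min-max in (6).

Let $Q_i$ be the quantity of Lemma 6 for $(\mu,\lambda^i)$. Consider the probability vector with first entry $(\mu_1+\mu_K)/2$ and $l$-th entry $(\mu_{l-1}+\mu_l)/2$ for $l\ge2$. Since $d^i_0=d^i_K=0$, the right-hand side of (5) for this vector equals $Q_i$. Hence

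$$\sum_iL_i\sqrt{Q_i}\le\rho,\qquad\text{and}\qquad\sum_iL_i\sum_k\lambda^i_k\delta^i_k(u)\le\rho\quad\text{for every }u\in\mathcal P.$$

Let $P$ be a phase with parameter $\varepsilon$. Lemmas 4 and 6, Hölder's inequality and Lemma 5 give

$$\begin{aligned}\frac\varepsilon2\,\mu(P)=\sum_i\sum_{k\in P}\mu_ks_{i,k}&\le2\sum_i\sum_{k\in P}\lambda^i_ks_{i,k}+5\Big(\sum_i\frac{T_i^2}{L_i^2}\Big)^{1/3}\Big(\sum_iL_i\sqrt{Q_i}\Big)^{2/3}\\&\le44\rho+40\,\varepsilon^{1/3}\rho^{2/3}.\end{aligned}$$

Thus $\mu(P)\le88\rho/\varepsilon+80(\rho/\varepsilon)^{2/3}$.

Each critical iteration divides $\varepsilon$ by more than $2$. Let $\bar\varepsilon$ be its last value, and let $t=\rho/\bar\varepsilon$. Summing over the phases,

$$1\le176\,t+\frac{80}{1-2^{-2/3}}\,t^{2/3}\le176\,t+217\,t^{2/3}.$$

The right-hand side is less than $1$ for $t\le2^{-12}$. Therefore $\Delta_K\le2\bar\varepsilon\le2^{13}\rho$.

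Under the last hypothesis, the number $R$ in Lemma 2 tends to infinity with $K$ along any infinite run, so $\rho\to0$. □

**Remark 1.** The proof applies to the schedule actually observed, so response times may depend on the queried points. Moreover, the bound on $\Delta_K$ uses nothing about the answers except $\|g_k\|\le L_{i_k}$.

## 4. Optimality of the method

We now show that neither the rate nor the knowledge of the $L_i$ can be improved upon. A *method for $\sigma$* chooses the point $y_k\in X$ of answer $k$ as a measurable function of a random seed and the first $a_k$ answers. It chooses its output in $X$ from the seed and all $K$ answers. These functions may depend on $\sigma$ and $X$ in any way.

**4.1. Methods that know the schedule.** The hard functions are maxima of affine pieces revealed in order, as in [13]. They are hidden by a random rotation, as in [19, 20].

**Theorem 2** (Lower bound). *Fix $\sigma$, $D>0$ and $L_1,\dots,L_m$. For all large enough $n$, the following holds on a ball $X\subset\mathbb R^n$ of diameter $D$. For every method for $\sigma$, even one given the $L_i$, there is an instance satisfying (2) on which the expected error is at least $D\rho(\sigma)/6$.*

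*Proof.* By scaling, let $X$ be centered at $0$ with radius $\sqrt2$. Then $D/6<1/2$, so it suffices to obtain an expected error arbitrarily close to $\rho/2$. Let $u$ attain the max-min in (6).

*Part (i): affine functions with constant sum.* For $z\in\mathbb R^K$, define

$$\varphi_i(z):=L_i\min_{\lambda\in\mathcal P}\Big(\sum_k\lambda_k\delta^i_k(u)+\Big\|z-\sum_k\lambda_k\zeta_k\Big\|\Big).$$

This function is convex and $L_i$-Lipschitz. Projecting $z$ onto ${\rm conv}\{\zeta_1,\dots,\zeta_K\}$ increases none of the $\varphi_i$. So $\sum_i\varphi_i$ attains its minimum over $\mathbb R^K$ in that hull, and this minimum is $\rho$. At a minimizer, choose subgradients of the $\varphi_i$ that sum to zero. The corresponding linearizations $\psi_i\le\varphi_i$ satisfy

$$\|\nabla\psi_i\|\le L_i,\qquad\sum_i\psi_i\equiv\rho,\qquad\psi_i(\zeta_k)\le L_i\delta^i_k(u)\le L_i. \tag{13}$$

*Part (ii): the instance.* For each $k\le K$, let $\hat k$ be the smallest $j$ with $i_j=i_k$ and $a_j\ge a_k$. Call $j$ *retained* if $\hat j=j$. Then $\hat k\le k$, the index $\hat k$ is retained, and $a_j$ increases strictly along the retained indices of each oracle. Let $\mathcal R^i$ consist of the retained indices of oracle $i$, together with $K+1$. Put $a_{K+1}=K$.

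Add a coordinate $K+1$, which the $\psi_i$ ignore. Let $z^{[j]}$ be $z$ with all coordinates after the $j$-th set to zero. For $j\le K$, let $v_j$ be the unit vector along $\zeta_j-\zeta_{a_j}$, or $0$ if this difference vanishes. Let $v_{K+1}$ be the last basis vector. For $\eta>0$ and $j\in\mathcal R^i$, define the $2L_i$-Lipschitz affine piece

$$\ell^i_j(z):=\psi_i(z^{[j]})-L_i\big(\langle v_j,z\rangle+5\eta j\big).$$

Draw uniformly an $n\times(K+1)$ matrix $U$ with orthonormal columns, and set

$$f^i(x):=\tfrac12\max_{j\in\mathcal R^i}\ell^i_j(U^\top x).$$

The oracle returns the gradient given by the active piece of smallest index, so (2) holds. By (13), every piece is nonpositive at $\zeta_K+v_{K+1}$, a vector of norm $\sqrt2$. Hence $f_\star\le0$.

*Part (iii): late pieces stay hidden.* Consider an auxiliary run in which answer $k$ is computed from the pieces of index at most $k$ only. These depend only on the first $k$ columns of $U$. Write $y_{K+1}$ for the output, and put $z_k=U^\top y_k$.

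In this run, $y_k$ depends only on the seed and the first $a_k$ columns. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $n-K$. Thus

$$\mathbb E\big\|z_k-z_k^{[a_k]}\big\|^2\le\frac{2(K+1)}{n-K}.$$

By Markov's inequality, with probability at least $1-2(K+1)^2/((n-K)\eta^2)$,

$$\big\|z_k-z_k^{[a_k]}\big\|\le\eta\qquad\text{for all }k\le K+1. \tag{14}$$

Assume (14), and let $k\le K$ and $i=i_k$. Every $j\in\mathcal R^i$ with $j\ge\hat k$ has $a_j\ge a_k$, so

$$\ell^i_j\big(z_k^{[a_k]}\big)=\psi_i\big(z_k^{[a_k]}\big)-5L_i\eta j.$$

For $j>\hat k$, this yields $\ell^i_{\hat k}(z_k)-\ell^i_j(z_k)\ge5L_i\eta-4L_i\eta>0$. The omitted pieces are therefore inactive at $y_k$. By induction on $k$, the true and auxiliary runs coincide. Their output satisfies

$$f(y_{K+1})-f_\star\ge\frac12\sum_i\ell^i_{K+1}(z_{K+1})\ge\frac12\Big(\rho-(5K+6)\,\eta\sum_iL_i\Big).$$

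Outside the event (14), the error is nonnegative. Take $\eta$ small and then $n$ large, both independently of the method. Some fixed $U$ gives at least the average expected error. □

**4.2. Methods that do not know the constants.** By Lemma 2, simply returning $x_0$ gives an error at most $\sqrt K\,D\rho(\sigma)$. Without the $L_i$, no method improves on the order of this ratio for all schedules.

**Theorem 3** (The bounds are needed). *Let $m=2$ and $K=2N$. Let $\sigma$ follow the standard protocol, with $N$ answers of oracle 2 followed by $N$ answers of oracle 1. Let $X$ be the unit ball of $\mathbb R^n$, with $n\ge32N$ and $D=2$. For every method for $\sigma$ that is not given $(L_1,L_2)$, there are $(L_1,L_2)$ and an instance satisfying (2) on which the expected error is at least $\sqrt N\,D\rho(\sigma)/96$.*

*Proof.* Each oracle has $N$ disjoint windows. Given $u$, concentrating $\mu,\lambda^1,\lambda^2$ at the end of that oracle's lightest window shows that

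$$\rho(\sigma)\le\min\big\{L_1/\sqrt N+L_2,\ L_1+L_2/\sqrt N\big\}.$$

Draw a uniform unit vector $e$, let $f^1(x)=-\langle e,x\rangle$ with $L_1=1$, and consider two instances.

- In instance A, $f^2=0$ and $L_2=1/\sqrt N$, so $D\rho\le4/\sqrt N$.
- In instance B, $f^2(x)=L_2(\langle e,x\rangle-\frac14)^+$ with $L_2=\sqrt N+1$, so $D\rho\le6$.

In instance A, the $N$ points sent to oracle 2 are independent of $e$. With probability at least $1-16N/n\ge1/2$, they all satisfy $\langle e,y\rangle<1/4$. On this event, the two runs coincide and have the same output $y$.

If $\langle e,y\rangle\le1/2$, the error in A is at least $1/2$. Otherwise, the error in B is at least $f(y)-f(e/4)\ge\sqrt N/4$. One of these two cases has probability at least $1/4$. So the expected error is at least $1/8$ in A or at least $\sqrt N/16$ in B. Fixing a suitable $e$ concludes the proof. □

## 5. Inexact oracles and unknown constants

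Remark 1 lets us carry the rate over to two further settings considered in [7].

**5.1. Oracles with bounded errors.** Let $\eta^v,\eta^s\ge0$. Suppose that oracle $i$, called at $y$, returns $(f_y,g)$ with

$$\|g\|\le L_i,\qquad f_y\ge f^i(y)-\frac{\eta^v}m,\qquad f^i\ge f_y+\langle g,\cdot-y\rangle-\frac{\eta^s}m. \tag{15}$$

**Proposition 1.** *Assume (15), and that each $f^i$ has a subgradient of norm at most $L_i$ at every point of $X$. Algorithm 1, run on the reported data, satisfies $f(\bar x_K)-f_\star\le2^{13}D\rho(\sigma)+\eta^v+\eta^s$.*

*Proof.* The bound on $\Delta_K$ holds by Remark 1. The models of an oracle that has not answered are valid as before.

For any other oracle, the first cut dominates the floor on $X$, so $\check f_K^i\le f^i+\eta^s/m$ there. Take an exact linearization of $f^i$ with slope of norm at most $L_i$, and lower it by $\eta^v/m$. It lies below the reported values, the first of which is zero, and so belongs to $\mathcal A^i_K$. Hence $\hat f^i_K\ge f^i-\eta^v/m$ on $X$. Summing over $i$ gives the result. □

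**5.2. Unknown constants and coordination.** Theorem 3 rules out the full guarantee when the $L_i$ are unknown. A weaker one follows by combining coordination, as in [7, Section 4], with estimates updated along the run, as in [5].

Fix ${\rm tol}>0$ and initial guesses $\tilde L_i=L_i^0>0$. Run Algorithm 1 with the $\tilde L_i$. If it returns a point $\bar x$, evaluate all oracles at $\bar x$ and then accept this point. If at any time an oracle returns $g$ with $\|g\|>\tilde L_i$, set instead $\tilde L_i=2\|g\|$ and start a new run, discarding answers to earlier queries.

**Proposition 2.** *Let $L_i\ge L_i^0$ be unknown bounds satisfying (2), and define $\rho$ with them. There are at most $1+\sum_i\lceil\log_2(L_i/L_i^0)\rceil$ runs, each followed by at most one coordination. A run ends at the latest when its own schedule $\sigma'$ satisfies $2^{14}D\rho(\sigma')\le{\rm tol}$. An accepted point satisfies $f(\bar x)-f_\star\le{\rm tol}$.*

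*Proof.* An update requires $\tilde L_i<L_i$ and more than doubles $\tilde L_i$, which bounds the number of runs. We always have $\tilde L_i\le2L_i$, so Theorem 1 and Remark 1 bound their length.

Suppose that $\bar x$ is accepted. Normalize $f^i$ to vanish at its first evaluated point in the last run, or at $\bar x$ if there is none. The linearization at that point shows that $f^i\ge-\tilde L_iD$ on $X$, so $f^{\rm low}\le f_\star$. The linearization at $\bar x$ is a minorant of $f^i$ with slope of norm at most $\tilde L_i$, so it belongs to $\mathcal A^i$. Hence $f(\bar x)\le f^{\rm up}\le f_\star+{\rm tol}$. □

## 6. Illustrations on explicit schedules

We evaluate $\rho$ in two situations under the standard protocol. Algorithm 1 attains all the resulting rates, up to the constant of Theorem 1, without any tuning.

**6.1. Unequal speeds.** Here we neglect the computing time of the master.

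**Proposition 3.** *Suppose that oracle $i$ needs at most $\tau_i$ time units per answer. Let $\sigma$ consist of the answers received by time $T\ge\max_i\tau_i$. Then $\rho(\sigma)\le3\sum_iL_i\sqrt{\tau_i/T}$. If the response times equal $\tau_i$, then $\rho(\sigma)\ge\sum_iL_i\sqrt{\tau_i/T}$.*

*Proof.* Let $t_k$ be the time of answer $k$, with $t_0=0$. Fix $u$ and $t\in[0,T)$. Concentrate $\mu$ at the first index $j$ with $t_j>t$, or at $K$ if there is none.

If oracle $i$ has an answer $k$ with $t_{a_k}\le t<t_k$, then $j\in I_k$. Concentrating $\lambda^i$ at $k$ makes the $i$-th term of $\Gamma$ at most $2L_iu(I_k)^{1/2}$. Otherwise $t>T-\tau_i$, and $\lambda^i=\mu$ makes this term at most $L_i$. The windows of oracle $i$ are disjoint, so by Cauchy-Schwarz the average of the term over $t$ is at most

$$\frac{2L_i}T\sum_{k:\,i_k=i}(t_k-t_{a_k})\,u(I_k)^{1/2}+\frac{L_i\tau_i}T\le3L_i\sqrt{\tau_i/T}.$$

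For the lower bound, take $u_k=(t_k-t_{k-1})/t_K$. Then $\delta^i_k(u)\ge\sqrt{\tau_i/T}$ for all $i$ and $k$. □

A gap ${\rm tol}$ is thus certified in time $O\big(\max_i\tau_i+D^2(\sum_iL_i\sqrt{\tau_i})^2/{\rm tol}^2\big)$. In the synchronous bound, every $\tau_i$ is replaced by the largest one.

**6.2. Answers in bursts.** The order of the answers matters even when all oracles answer equally often.

**Proposition 4.** *Let $m\ge2$ and $L_i=L$. Suppose that, in each of $R$ rounds, oracles $1,\dots,m$ take turns giving $c$ consecutive answers. If $c=1$, then $\rho(\sigma)\ge mL/\sqrt R$. If $c\ge2$, then*

$$\max\Big\{\frac{2m}{9R},\sqrt{\frac m{Rc}}\Big\}\le\frac{\rho(\sigma)}L\le\frac mR+\sqrt{\frac m{R(c-1)}}.$$

*Proof.* The case $c=1$ is Proposition 3 with $\tau_i=1$ and $T=R$.

Let $c\ge2$. Take $\mu$ uniform, and $\lambda^i$ uniform on the $R(c-1)$ answers of oracle $i$ that do not open a burst. The windows of all these answers are distinct singletons, and $|d^i_l|\le1/R$. Cauchy-Schwarz and (5) give the upper bound. Lemma 2 gives the lower bound $\sqrt{m/(Rc)}$.

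For the other lower bound, let $u$ put mass $1/(Rm)$ on the first index of each burst. Let ${\rm dist}$ be the cyclic distance on $\{1,\dots,m\}$. Since ${\rm dist}(i,i_k)$ changes by at most $1$ between bursts, there is an $L$-Lipschitz affine function $\psi_i$ with

$$\psi_i(\zeta_k)=\frac{L\,{\rm dist}(i,i_k)}{Rm}\le L\delta^i_k(u)\qquad\text{for all }k.$$

Therefore $\Gamma(\mu,\lambda;u)\ge\sum_i\psi_i(\sum_k\mu_k\zeta_k)=L\lfloor m^2/4\rfloor/(Rm)\ge2Lm/(9R)$ for all $(\mu,\lambda)$. □

Compare the order $(1,2,\dots,m)$ repeated $2R$ times with the order $(1,1,2,2,\dots,m,m)$ repeated $R$ times, where $R\ge m$. In both, each oracle answers $2R$ times and all windows are shorter than $2m$. Yet the rates differ by a factor at least $\sqrt{m/8}$. A guarantee based only on the numbers of answers and a bound on the delays would miss this difference, which Algorithm 1 exploits without being told the order.
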